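\documentclass[11pt]{amsart}

\usepackage[letterpaper,hmargin=1.1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cD{\mathcal{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\X{\mathbf{X}}
\newcommand\e{\mathbf{e}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\defn[1]{\textbf{#1}}
\newcommand\bset[2]{\bigl\{ {#1} \,:\, {#2} \bigr\}}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
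\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title{Deciding the block size of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A spectrahedron is a polyhedron exactly if it is a projection of a set defined by linear matrix inequalities of order one, and there are algorithms that recognize this. We study the same question for inequalities of order $k$ and prove that it is undecidable for every $k \ge 4$, even for spectrahedra of fixed dimension given by matrices of fixed order. In particular, the semidefinite extension degree of a spectrahedron is not computable. The proof encodes Diophantine equations in sums of squares with rational exponents and realizes these by spectrahedra.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \defn{spectrahedron} is the set of points $x \in \R^d$ at which an affine symmetric \defn{matrix map} $A(x)$ is positive semidefinite. Diagonal matrix maps give polyhedra. Block-diagonal maps lie between the two extremes, and the cost of a semidefinite program depends much more on the order of its blocks than on their number. A \defn{$k$-lift} of a set $K \subseteq \R^d$ is a representation
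\[
    K \ = \ \bset{x \in \R^d}{A_1(x,y) \succeq 0, \dots, A_N(x,y) \succeq 0 \text{ for some } y \in \R^{d'}}
\]
by real matrix maps of order at most $k$, where $N$ and $d'$ are arbitrary. Following Averkov~\cite{averkov}, the least $k \ge 1$ for which $K$ has a $k$-lift is the \defn{semidefinite extension degree} $\sxdeg(K)$. The sets with a $1$-lift are the polyhedra, and the sets with a $2$-lift are the feasible regions of second-order cone programming.

The blocks of a given matrix map need not reflect the extension degree of its spectrahedron. This leads to the following question.
\begin{center}
\emph{Given a spectrahedron, how can one tell whether it has a $k$-lift?}
\end{center}
For $k=1$ the answer is known. Ramana~\cite{ramana} showed that the matrix map of a polyhedral spectrahedron splits off a diagonal block that defines it. Bhardwaj, Rostalski, and Sanyal~\cite{brs} turned this into a computable normal form and an algorithm.

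For larger $k$ there are obstructions and constructions. Fawzi~\cite{fawzi} proved that the cone of positive semidefinite $3 \times 3$ matrices has no $2$-lift. Averkov~\cite{averkov} proved that the cone of positive semidefinite $k\times k$ matrices has extension degree $k$, and Saunderson~\cite{saunderson} extended his neighborliness obstruction to other cones. Scheiderer~\cite{plane} characterized the extension degree by sums of squares of tensors over real closed fields and deduced that closed convex semialgebraic sets in the plane have $2$-lifts. None of these results gives a decision procedure, and as far as we know the existence of one was open for every $k \ge 2$. In this paper we show that there is none for $k \ge 4$.

\begin{thm}\label{thm:main}
Let $k \ge 4$ and let $\cR$ be a nonempty recursively enumerable set of positive integers. There is a linear matrix map $A_t(x)$ with coefficients in $\Q[t]$ such that for all $t \in [0,1]$ the spectrahedral cone $S_t = \bset{x}{A_t(x) \succeq 0}$ satisfies
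\[
    \sxdeg(S_t) \ = \
    \begin{cases}
        k & \text{if } t = 2^{-n} \text{ for some } n \in \cR,\\
        k+1 & \text{otherwise.}
    \end{cases}
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $k \ge 4$. Deciding whether a spectrahedron with rational data has a $k$-lift is equivalent to the halting problem, even for a suitable fixed dimension and order. When a $k$-lift exists, the number of blocks it needs is not bounded by any computable function of the input.
\end{cor}

\begin{proof}
A $k$-lift with $N$ blocks needs at most $Nk^2$ auxiliary variables. Its existence is therefore a first-order sentence over $\R$, which is decidable by Tarski's theorem. So the positive instances are recursively enumerable, and a computable bound on $N$ would make the problem decidable. Theorem~\ref{thm:main}, applied to the halting set, gives the reverse reduction.
\end{proof}

In particular, the spectrahedra without a $k$-lift are not recursively enumerable. No algorithmically verifiable family of obstructions accounts for all of them, and $\sxdeg$ cannot be read off any computable normal form.

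The proof has two components:
\begin{center}
\begin{tabular}{l@{\quad}l}
(Encoding) & express $n \in \cR$ by a sum of squares of functions of rank four, and\\
(Realization) & express such a sum of squares by a $k$-lift of a spectrahedron.
\end{tabular}
\end{center}
Section~\ref{sec:kernels} relates lifts to sums of squares. It builds on the factorization theorem of Gouveia, Parrilo, and Thomas~\cite{gpt} and on Scheiderer's work~\cite{shadows,plane}. That sums of squares with \emph{rational} exponents govern semidefinite lifts was discovered by Bodirsky, Kummer, and Thom~\cite{bkt}. The denominators of these exponents are not bounded in advance, and in Section~\ref{sec:encoding} we use them to store the solution of a Diophantine equation. Reading such solutions off exponents is an old device for differential equations; see~\cite{dl}.

The realization step in Section~\ref{sec:cone} has to overcome the fact that a spectrahedron always has a lift, so that all its valid inequalities are sums of squares. We construct an inequality that has room to spare when blocks of order $k+1$ are allowed, and none when only blocks of order $k$ are. The function from the encoding step is added to it as a small perturbation.

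\medskip
{\bf Convention.}~All our spectrahedra are cones, given by linear matrix maps. We write $\e_i$ for unit vectors and $|\cdot|$ for Euclidean norms. Choices that depend on parameters are always made semialgebraically. We refer to~\cite{bcr} for this and for other basic facts on semialgebraic functions.

The projection in the definition of a $k$-lift is essential for Corollary~\ref{cor:main}. Without it the number of blocks is bounded, by the usual argument that a spectrahedron of order $n$ has at most $n$ facets, and the question is decidable for every $k$.

\begin{prop}
Let $S$ be a full-dimensional spectrahedral cone given by a matrix map of order $n$. If $S$ is the intersection of finitely many spectrahedral cones, then it is the intersection of at most $n$ of them.
\end{prop}

\begin{proof}
By~\cite[Cor.~5]{rg} we may assume that each matrix map is positive definite on the interior of its cone. The Zariski closure of $\partial S$ is a hypersurface with at most $n$ irreducible components. For each component choose one of the given cones whose determinant vanishes on it. The intersection $S' \supseteq S$ of the chosen cones has no point of $\partial S$ in its interior. Hence $S' = S$.
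\end{proof}

\section{Kernels and sums of squares}\label{sec:kernels}

A \defn{kernel} is a semialgebraic function $h$ on a product $\cX \times \cY$ of semialgebraic sets. Its \defn{rank} is the dimension of the span of the functions $h(x,\cdot)$. The rank is at most $k$ if and only if all minors $\det(h(x_i,y_j))$ of order $k+1$ vanish, and if and only if $h = \sum_{i=1}^k a_i(x)b_i(y)$ with semialgebraic $a_i,b_i$.

\begin{dfn}
$\Sigma_k$ is the set of finite sums of squares of kernels of rank at most $k$, and $\Sigma_\infty = \bigcup_k \Sigma_k$.
\end{dfn}

Membership in $\Sigma_k$ is preserved by semialgebraic substitutions in $x$ and in $y$, and by multiplication with nonnegative semialgebraic functions of $x$ or of $y$. In particular, it can be checked on the parts of a finite semialgebraic partition of $\cX$ or $\cY$. A positive semidefinite quadratic form in $k$ functions of $x$, with coefficients depending on $y$, lies in $\Sigma_k$. The next lemma is a version of the factorization theorem of~\cite{gpt}; compare~\cite[Sect.~2]{plane}.

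\begin{lem}\label{lem:factor}
Let $q(\theta,M)$ be a kernel on $\Theta \times \R^d$ that is linear in $M$.
\begin{enumerate}
\item[(a)] If $K \subseteq \R^d$ has a $k$-lift and $q \ge 0$ on $\Theta \times K$, then $q \in \Sigma_k$ on $\Theta \times K$.
\item[(b)] Let $D \subseteq \R^d$ have a $k$-lift and let $K = \bset{M \in D}{q(\cdot,M) \ge 0}$. If $q \in \Sigma_k$ on $\Theta \times K$, then $K$ has a $k$-lift.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Pass to the affine hull of the lifted spectrahedron and restrict every block to the orthogonal complement of its kernel at a relative interior point. This makes the lift strictly feasible~\cite[Cor.~5]{rg}. By semidefinite duality,
\[
    q(\theta,M) \ = \ c(\theta) + \sum_i \operatorname{tr}\bigl(P_i(\theta)A_i(M,y)\bigr)
\]
on the lifted spectrahedron, with $c(\theta) \ge 0$ and $P_i(\theta) \succeq 0$. Choose $y = y(M)$. The $i$-th trace is the sum of the squares of the entries of $P_i^{1/2}A_i^{1/2}$, and these are kernels of rank at most $k$.

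(b) Write $q = \sum_i \langle a_i(\theta), b_i(M)\rangle^2$ with $a_i,b_i \in \R^k$. A point $M \in D$ lies in $K$ if and only if there are $k \times k$ matrices $P_i \succeq 0$ with $q(\theta,M) = \sum_i a_i(\theta)^TP_ia_i(\theta)$ for all $\theta$. These equations are linear in $M$ and the $P_i$.
\end{proof}

A bounded semialgebraic function of one variable has one-sided limits, and the vanishing of minors survives pointwise limits. This gives the following principle.
\begin{equation}\label{eqn:limit}
\parbox{0.85\textwidth}{If a semialgebraic one-parameter family of sums $h_1^2 + \dots + h_N^2$ converges pointwise and all $h_i$ have rank at most $k$, then every $h_i$ converges pointwise to a kernel of rank at most $k$.}
\end{equation}

We use it to make sums of squares invariant. Let $G = \R_{>0}^a \times \R^b$ be the group with coordinates $g = (z,u)$ and quotients $g/g' = (z/z',u-u')$, and let $G_+ = \R_{>0}^{a+b} \subseteq G$. Let $\cP$ be the ring of finite sums
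\[
    h \ = \ \sum_{\lambda \in \Q^a} z^\lambda h_\lambda(u), \qquad h_\lambda \in \R[u].
\]
The \defn{rank} of $h \in \cP$ is the rank of the kernel $h(g/g')$, that is, the dimension of the span of the translates of $h$. This span is generated by the elements $z^\lambda h_\lambda$ and their partial derivatives of all orders in $u$. So a monomial $z^\lambda$ has rank one, and its product with a nonzero linear form in $u$ has rank two. We write $\Sigma_k(\cP)$ for the sums of squares of elements of $\cP$ of rank at most $k$. Sums of squares in $\cP$ appear as necessary conditions for lifts in~\cite{shadows} for $a = 0$ and in~\cite{bkt} for $b=0$. We need a version with parameters that keeps track of ranks.

\begin{lem}\label{lem:invariant}
Suppose that $F(x,y,g/g')$ lies in $\Sigma_k$ as a kernel on $(\cX \times G_+) \times (\cY \times G_+)$. Then $F = \sum_i h_i^2$, where $h_i(x,y,\cdot) \in \cP$ for all $x,y$, and $h_i(x,y,g/g')$ is a kernel of rank at most $k$ on $(\cX \times G) \times (\cY \times G)$.
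\end{lem}

\begin{proof}
Write $F = \sum_i h_i(x,g;y,g')^2$. Choose one factor of $G$, translate both $g$ and $g'$ by the element $s$ of this factor, and let $s \to +\infty$. The left-hand side does not change. By~\eqref{eqn:limit} we obtain a new representation. It is defined for all values of the chosen coordinate and is invariant under simultaneous translation in it. Doing this for all factors in turn gives kernels of the form $h_i(x,y,g/g')$.

Fix $i$, $x$, and $y$. The translates of $h_i(x,y,\cdot)$ span a finite-dimensional space $U$ of semialgebraic functions. All of them are analytic on a common nonempty open set and hence, by translation, on $G$. So $U$ is stable under the commuting operators $z_l\,\partial/\partial z_l$ and $\partial/\partial u_l$. For complex $\lambda$, the function $s^\lambda$ is semialgebraic only if $\lambda \in \Q$, the function $s^\lambda \log s$ never is, and $e^{\lambda s}$ is only if $\lambda = 0$. Thus the operators $z_l\,\partial/\partial z_l$ are diagonalizable on $U$ with rational eigenvalues, and the $\partial/\partial u_l$ are nilpotent. This means $U \subseteq \cP$.
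\end{proof}

Elements of $\cP$ that do not involve $u$ are \defn{Puiseux polynomials}. If $h$ is one and $V \subset \Q^a$ is finite, then
\begin{equation}\label{eqn:newton}
    h^2 \ \le \ C\sum_{v \in V} z^{2v} \quad \Longrightarrow \quad \text{all exponents of $h$ lie in } \operatorname{conv} V.
\end{equation}
Indeed, otherwise a generic linear functional $\ell$ separates an exponent from $V$, and the inequality fails along $z = \exp(s\ell)$. The following elements of $\cP$ behave like independent variables, each with a prescribed rank.

\begin{lem}\label{lem:shape}
Let $a_1,\dots,a_l \in \cP$ be of the form
\[
    a_j \ = \ z_j\,\bigl(u_{j,1} + u_{j,2}^2 + \dots + u_{j,\rho_j-1}^2\bigr), \qquad \rho_j \ge 2,
\]
where the coordinates of $G$ are the $z_j$, the $u_{j,i}$, and further additive coordinates $u$. Then $a_j$ has rank $\rho_j$. Every $h \in \cP$ with $h^2 \le C(1 + |u|^2 + \sum_j a_j^2)$ is an affine function of $u,a_1,\dots,a_l$.
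\end{lem}

\begin{proof}
Write $a_j = z_jp_j$. The polynomial $p_j$ and its derivatives span the space with basis $p_j,u_{j,2},\dots,u_{j,\rho_j-1},1$, which gives the rank. Now use $p_j$ as a coordinate in place of $u_{j,1}$. Put $N = 1+|u|$ and substitute $z_j = N\tilde z_j/|p_j|$. Then $|h| \le C'N(1+\sum_j \tilde z_j)$ for all $\tilde z$. By~\eqref{eqn:newton}, all exponents $\lambda$ of $h$ lie in $\operatorname{conv}(0,\e_1,\dots,\e_l)$. The coefficients of a Puiseux polynomial with given exponents are fixed linear combinations of finitely many of its values, so
\[
    |h_\lambda| \ \le \ C''\,N^{1-\lambda_1 - \dots - \lambda_l}\prod_j |p_j|^{\lambda_j}.
\]
If $0 < \lambda_j < 1$ for some $j$, then the polynomial $h_\lambda$ is constant in $p_j$ and vanishes at $p_j = 0$, so it is zero. The same bound shows that $h_{\e_j}$ is a constant multiple of $p_j$ and that $h_0$ is an affine function of $u$.
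\end{proof}

\begin{example}\label{ex:triangle}
Let $a = z_1u_1$ and $b = z_2u_2$, and consider
\[
    f \ = \ (a+1)^2 + (b+1)^2 + (a+b)^2 \ \in \ \Sigma_4(\cP).
\]
The minimum of $f$ is $\frac43$, and $f - \frac43 \in \Sigma_5(\cP)$. Yet $f - c \notin \Sigma_4(\cP)$ for all $c > 0$. By Lemma~\ref{lem:shape} the squared terms would be linear combinations of $1,a,b$, and rank four allows only two of the three. The functional $L$ with $L(1) = L(a^2) = L(b^2) = 1$ and $L(a) = L(b) = L(ab) = -1$ is nonnegative on such squares and has $L(f) = 0$. In this way rank becomes factor width in the sense of~\cite{bcpt}. \hfill$\diamond$
\end{example}

\section{Diophantine equations and squares of rank four}\label{sec:encoding}

In this section we carry out the encoding step. We first show that a sum of squares can express the solvability of a linear system in Puiseux polynomials. Each unknown is confined by a \defn{cell}, which is a rational polytope $\Delta \subset \R^a$ with vertex set $V$, possibly together with a direction $d \in \Q^a$. A cell has a \defn{weight} $W$ and a set of \defn{atoms}:
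\begin{center}
\begin{tabular}{lll}
without direction: & $W = \sum_{v \in V} z^{2v}$, & atoms $\pm z^\alpha$,\\[2pt]
with direction $d$: & $W = (z^d-1)^2\sum_{v \in V} z^{2v}$, & atoms $\pm z^\alpha(z^{\lambda d}-1)$,
\end{tabular}
\end{center}
where $\alpha \in \Delta$ and $\lambda \in [0,1]$ are rational.

\begin{lem}\label{lem:atoms}
If $g$ is an atom of a cell with weight $W$, then $W - g^2 \in \Sigma_4(\cP)$.
\end{lem}

\begin{proof}
Let $w$ be a monomial. For rational $\lambda,\lambda' \ge 0$ with common denominator $N$, the product $(w^\lambda-1)(w^{\lambda'}-1)$ is $(w^{1/N}-1)^2$ times a sum of monomials, so it lies in $\Sigma_2(\cP)$. The identity
\[
    i\,w^N - N w^i + (N-i) \ = \ \sum_{0 \le l < i \le l' < N} w^l(w^{l'-l}-1)(w-1)
\]
now shows that $\lambda z^\beta + (1-\lambda)z^\gamma - z^{\lambda\beta+(1-\lambda)\gamma} \in \Sigma_2(\cP)$ for $\lambda = i/N \in [0,1]$. By induction the same holds for all rational convex combinations. This is the classical representation of the arithmetic-geometric inequality by binomial squares; see~\cite{reznick}. Hence $\sum_v z^{2v} - z^{2\alpha} \in \Sigma_2(\cP)$, which settles cells without direction. For the others put $w = z^d$ and observe that
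\[
    W - g^2 \ = \ (w-1)^2\Bigl(\sum_v z^{2v} - z^{2\alpha}\Bigr) + z^{2\alpha}w^\lambda(w^{1-\lambda}-1)\bigl((w-1) + (w^\lambda-1)\bigr). \qedhere
\]
\end{proof}

Consider cells with weights $W_1,\dots,W_r$ and a linear system
\begin{equation}\label{eqn:linear}
    g_1c_1 + \dots + g_rc_r \ = \ c_0
\end{equation}
for unknown Puiseux polynomials $g_j$, where $c_0,\dots,c_r \in \R^b$ are constant vectors. Call a solution \defn{strong} if each $g_j$ is a convex combination of atoms of the $j$-th cell, and \defn{weak} if $g_j^2 \le W_j$ for all $j$. With new multiplicative coordinates $\tau_1,\dots,\tau_r$ and additive coordinates $u \in \R^b$, put $\ell_j = \langle c_j,u\rangle$ and
\begin{equation}\label{eqn:f}
    f \ = \ \sum_{j=1}^r \bigl(\tau_j^2\ell_j^2 + \tau_j^{-2}W_j\bigr) - 2\ell_0.
\end{equation}

\begin{prop}\label{prop:linear}
Let $c_1,\dots,c_r$ be pairwise linearly independent. If~\eqref{eqn:linear} has a strong solution, then $f \in \Sigma_4(\cP)$. If $f$ is a sum of squares in $\cP$, then~\eqref{eqn:linear} has a weak solution.
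\end{prop}

\begin{proof}
For any solution, $f = \sum_j (\tau_j^2\ell_j^2 - 2g_j\ell_j + \tau_j^{-2}W_j)$. If the solution is strong, the $j$-th summand is a convex combination of expressions
\[
    (\tau_j\ell_j - \tau_j^{-1}g)^2 + \tau_j^{-2}(W_j - g^2)
\]
with $g$ an atom. The first square has rank at most $2+2$, and Lemma~\ref{lem:atoms} applies to the rest.

Conversely, let $f = |P|^2$ for a vector $P$ with entries in $\cP$. As $f$ is quadratic in $u$, we have $P = P_0 + P_1$ with $P_i$ homogeneous of degree $i$ in $u$, and
\[
    |P_1|^2 = \sum_j \tau_j^2\ell_j^2, \qquad |P_0|^2 = \sum_j \tau_j^{-2}W_j, \qquad \langle P_0,P_1\rangle = -\ell_0.
\]
Apply~\eqref{eqn:newton} to $P_1$ for every fixed $u$. It shows that $P_1$ involves only monomials $\tau^\lambda$ with $\lambda \in \operatorname{conv}(\e_1,\dots,\e_r)$, and that the coefficient of $\tau^\lambda$ vanishes on $\ker \ell_j$ whenever $\lambda_j > 0$. A linear form that vanishes on two distinct hyperplanes is zero. Hence $P_1 = \sum_j \tau_j\ell_jn_j$ with constant unit vectors $n_j$. Likewise, the $\tau$-exponents of $P_0$ lie in the simplex with vertices $-\e_j$, so the coefficient $P_{0,j}(z)$ of $\tau_j^{-1}$ satisfies $|P_{0,j}|^2 = W_j$. The part of the third equation that is free of $\tau$ says that $g_j = -\langle n_j,P_{0,j}\rangle$ solves~\eqref{eqn:linear}. Clearly $g_j^2 \le W_j$.
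\end{proof}

Pairwise independence is no restriction as long as $c_1,\dots,c_r$ are nonzero. It suffices to add, for every unknown $g_j$, a copy $g_j'$ with the same cell and the equation $g_j - g_j' = 0$.

\begin{thm}\label{thm:encoding}
Let $\cR$ be a nonempty recursively enumerable set of positive integers. There is an element $f_t \in \cP$ with coefficients in $\Q[t]$ such that $f_t \in \Sigma_4(\cP)$ if $t = 2^{-n}$ with $n \in \cR$, and $f_t$ is not a sum of squares in $\cP$ for any other $t \in \R$.
\end{thm}

\begin{proof}
By the theorem of Davis, Putnam, Robinson, and Matiyasevich~\cite{matiyasevich}, $\cR$ is the set of first coordinates of the positive integer zeros $n = (n_1,\dots,n_s)$ of an integer polynomial $P$. After division by a monomial, the equation $P(n)=0$ reads $\sum_{\mu \in I} P_\mu n^{-\mu} = 0$ with $I = \{0,\dots,D\}^s$ and $D \ge 1$. Let
\[
    \Delta \ = \ \bset{\alpha \in [0,1]^I}{\alpha_0 = 1,\ \textstyle\sum_\mu P_\mu\alpha_\mu = 0}.
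\]
For $1 \le i \le s$ define linear maps $p_i(\alpha) = (\alpha_{\mu+\e_i})_\mu$ and $q_i(\alpha) = (\alpha_\mu)_\mu$, where $\mu$ runs through the $L = D(D+1)^{s-1}$ elements of $I$ with $\mu_i < D$. Positive integers $n_1,\dots,n_s$ form a zero of $P$ if and only if there is an $\alpha \in \Delta$ with
\begin{equation}\label{eqn:multiple}
    n_i\,p_i(\alpha) \ = \ q_i(\alpha) \qquad \text{for all } i,
\end{equation}
since these equations say that $\alpha_\mu = n^{-\mu}$.

We use exponents $\omega = (\alpha,\beta,\gamma) \in \Q^I \times \Q^L \times \Q = \Q^a$. A rational linear map $T$ acts on Puiseux polynomials by $T_*z^\omega = z^{T\omega}$. Put
\[
    T_i(\alpha,\beta,\gamma) = \bigl(\alpha,\ \beta + p_i(\alpha),\ \gamma/2\bigr), \qquad \pi(\alpha,\beta,\gamma) = (\alpha,0,0),
\]
and let $0$ be the zero map. Consider the system
\begin{equation}\label{eqn:flow}
    0_*F = \tfrac12, \qquad F = G_i - \tfrac12 T_{i*}G_i + E_i \quad (1 \le i \le s), \qquad \pi_*E_1 = t\,\pi_*F.
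\end{equation}
Here $F$ has its exponents in $\Delta \times \{0\} \times \{1\}$, the $G_i$ have theirs in $[0,1]^a$, and $E_i$ has its exponents in the section $\beta = q_i(\alpha)$ of $[0,1]^a$.

If $P(n) = 0$ and $t = 2^{-n_1}$, let $\alpha_\mu = n^{-\mu}$ and $\omega = (\alpha,0,1)$. Then
\begin{equation}\label{eqn:solution}
    F = \tfrac12 z^\omega, \qquad G_i = \sum_{j=0}^{n_i-1} 2^{-j-1}z^{T_i^j\omega}, \qquad E_i = 2^{-n_i-1}z^{T_i^{n_i}\omega}
\end{equation}
solves~\eqref{eqn:flow}. In each of these polynomials the coefficients are positive and sum to at most one.

Conversely, take any solution of~\eqref{eqn:flow}. If the points $T_i^j\omega$, $j \in \Z$, are distinct, then the functional
\[
    \varphi_{i,\omega}(H) \ = \ \sum_{j \in \Z} 2^j \cdot \bigl(\text{coefficient of } z^{T_i^j\omega} \text{ in } H\bigr)
\]
vanishes on $G_i - \frac12T_{i*}G_i$, so $\varphi_{i,\omega}(F) = \varphi_{i,\omega}(E_i)$. Since $F \neq 0$, it has an exponent $\omega = (\alpha,0,1)$ with coefficient $F_\omega \ne 0$. Its orbit consists of the distinct points $(\alpha,jp_i(\alpha),2^{-j})$, and $\varphi_{i,\omega}(F) = F_\omega$. So this orbit contains an exponent of $E_i$, that is, \eqref{eqn:multiple} holds for some integer $n_i$. As $p_i(\alpha) \ge 0$ and $q_i(\alpha)$ has the entry $\alpha_0 = 1$, we get $n_i \ge 1$ and $p_i(\alpha) \neq 0$. In particular, $n_1 \in \cR$.

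Now let $\omega' = (\alpha,q_1(\alpha),\gamma)$ with the same $\alpha$ and any $\gamma$. Because $p_1(\alpha) \neq 0$, the points of its $T_1$-orbit are distinct and only $\omega'$ satisfies $\beta = q_1(\alpha)$. The coefficient of $z^{\omega'}$ in $E_1$ therefore equals $\varphi_{1,\omega'}(F)$. This is $2^{-n_1}F_\omega$ if $\gamma = 2^{-n_1}$, and zero otherwise. The last equation in~\eqref{eqn:flow} yields $t = 2^{-n_1}$.

It remains to bring~\eqref{eqn:flow} into the form~\eqref{eqn:linear}. Take a second set of variables $z'$, so that exponents lie in $\Q^a \times \Q^a$. Each of the unknowns $H \in \{F,G_i,E_i\}$, with polytope $\Delta_H$, gets the cell $\Delta_H \times \{0\}$. Replace every term $T_*H$ in~\eqref{eqn:flow}, including those with $T = \mathrm{id}$, by a new unknown $g$ with cell $\{0\} \times T\Delta_H$, and add an equation
\begin{equation}\label{eqn:link}
    H(z) - g(z') \ = \ R_1(z,z') + \dots + R_a(z,z').
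\end{equation}
The cell of the new unknown $R_l$ is a large cube with direction $d_l = (\e_l,-T\e_l)$.

In a weak solution, the exponents of $H$ and $g$ lie in their polytopes by~\eqref{eqn:newton}, and $R_l$ vanishes where $z_l = z'^{\,T\e_l}$. Making these substitutions in~\eqref{eqn:link} gives $g = T_*H$. So a weak solution yields a solution of~\eqref{eqn:flow}. On the other hand, for $\omega \in [0,1]^a$ and $w_l = (z,z')^{d_l}$ we have
\[
    z^\omega - z'^{\,T\omega} \ = \ \sum_{l=1}^a z'^{\,T\omega}\,w_1^{\omega_1}\cdots w_{l-1}^{\omega_{l-1}}\,(w_l^{\omega_l}-1),
\]
and the $l$-th summand is an atom for $R_l$ once the cube is large enough in terms of $T$. So~\eqref{eqn:solution} extends to a strong solution. Every unknown occurs in some equation~\eqref{eqn:link}, so all columns are nonzero for all $t$. After adding copies, Proposition~\ref{prop:linear} applies, and~\eqref{eqn:f} is the desired $f_t$.
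\end{proof}

For the next section we need this result for polynomial kernels.

\begin{cor}\label{cor:biform}
For $\cR$ as above there is a polynomial $B_t \in \Q[t][x_0,\dots,x_n,y_0,\dots,y_n]$, homogeneous of positive even degree in $x$, with the following properties. If $t \in \{2^{-j} : j \in \cR\}$, then $B_t \in \Sigma_4$ on $\R^{n+1} \times [0,1]^{n+1}$. Otherwise $B_t \notin \Sigma_\infty$ on $\R_{>0}^{n+1} \times [0,1]^{n+1}$.
\end{cor}

\begin{proof}
Let $f_t$ be defined on $G = \R_{>0}^a \times \R^b$, let $n = a+b$, and let $N$ be a common denominator of its exponents. For $x$ with nonzero coordinates define $\Phi(x) \in G$ by $z_i = (x_i/x_0)^{2N}$ and $u_i = x_{a+i}/x_0$. For large $N'$,
\[
    B_t(x,y) \ = \ \Bigl(\prod_{i=0}^n x_iy_i\Bigr)^{2N'} f_t\bigl(\Phi(x)/\Phi(y)\bigr)
\]
is a polynomial that vanishes on all coordinate hyperplanes. This gives the first claim. The map $\Phi$ sends both $\R_{>0}^{n+1}$ and $(0,1]^{n+1}$ onto $G_+$. So $B_t \in \Sigma_\infty$ implies $f_t(g/g') \in \Sigma_\infty$ on $G_+ \times G_+$, and then $f_t$ is a sum of squares in $\cP$ by Lemma~\ref{lem:invariant}.
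\end{proof}

\section{The spectrahedron}\label{sec:cone}

Fix $k \ge 4$, $m \ge 1$, and $p \ge 2$. Throughout this section $B(x,y)$ is a polynomial in $x,y \in \R^{n+1}$ that is homogeneous of degree $2m$ in $x$ and has degree less than $p$ in $y$. We assume that the absolute values of its coefficients sum to at most one. We construct a spectrahedral cone $S(B)$ that has a $k$-lift if $B \in \Sigma_k$, and only if $B \in \Sigma_\infty$.

We begin by making $B$ quadratic. Let $\X = (X_\alpha)$ be indexed by the exponents $\alpha$ of degree $m$, and let $\nu(x) = (x^\alpha)$. Splitting each monomial of degree $2m$ into two halves in a fixed way gives quadratic forms $B_y(\X)$ with $B_y(\nu(x)) = B(x,y)$. With one more variable $\eta$, expand
\[
    \eta B_y(\X) + \eta^2|\X|^2 \ = \ \sum_{\mu \in \cM} (y,\eta)^\mu\,C_\mu(\X),
\]
where $\cM$ is the set of all exponents of degree at most $p$ in $n+2$ variables. Call a quadratic form \defn{binary} if it is positive semidefinite and involves at most two coordinates of $\X$. By the bound on the coefficients of $B$,
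\begin{equation}\label{eqn:dominant}
    2|\X|^2 + \sum_\mu \lambda_\mu C_\mu(\X) \quad \text{is a sum of binary forms whenever all } |\lambda_\mu| \le 1.
\end{equation}

Let $\rho(\X)$ be the distance from $\X$ to the closed cone $\bset{\pm\nu(x)}{x \in \R^{n+1}}$. For a unit vector $x$ put
\[
    Q_x(\X) \ = \ \frac14\sum_{\beta}\sum_{i<l} \bigl(X_{\beta+\e_l}x_i - X_{\beta+\e_i}x_l\bigr)^2,
\]
where $\beta$ runs through the exponents of degree $m-1$. If $Q_x(\X) = 0$ and $x_i \neq 0$, then $X_{m\e_i}$ determines all other coordinates. So the kernel of $Q_x$ is the line $\R\nu(x)$. By compactness there is a constant $\kappa = \kappa(n,m) > 0$ such that
\begin{equation}\label{eqn:kappa}
\begin{aligned}
    Q_x(\X) \ &\ge \ \kappa\,\rho(\X)^2 && \text{for all } \X,\\
    Q_x(\X) \ &\ge \ \kappa\,|\X|^2 && \text{if } X_{m\e_i} = 0 \text{ and } |x_i| = \max\nolimits_l |x_l|.
\end{aligned}
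\end{equation}

The points of $S(B)$ will be symmetric bilinear forms on a vector space $E$. Let $J = \cM \cup \{*\}$. A basis of $E$ consists of the symbols
\[
    \one, \quad v_0,\dots,v_n, \quad s_\mu \ \ (0 \neq \mu \in \cM), \quad r_j,\ \zeta_j,\ \zeta_j' \ \ (j \in J),
\]
where $\zeta_j$ is a pair and $\zeta_j'$ is a $(k-2)$-tuple of basis vectors. We set $s_0 = \one$ and $s_* = 0$, and we abbreviate $M(\xi,\xi)$ by $M[\xi]$. Let $\cD$ be the cone of symmetric bilinear forms $M$ on $E$ such that
\begin{itemize}
\item $M$ is positive semidefinite on the span of any four of the vectors $\one,v_i,s_\mu$;
\item for all $j \in J$, it is positive semidefinite on the spans of $(\one,\,v_0-s_j,\,\zeta_j)$, of $(\zeta_j,\zeta_j')$, and of $(\zeta_j',r_j)$;
\item $M[r_j] = M[\one] + M[s_j]$, $M[s_j] \le M[\one]$, and $M(\one,s_j) \ge 0$ for all $j \in J$;
\item $M(s_\mu,s_{\mu'}) = M(\one,s_{\mu+\mu'})$ whenever $\mu+\mu' \in \cM$.
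\end{itemize}
All blocks have order at most $k$, so $\cD$ has a $k$-lift. We call $M \in \cD$ \defn{normalized} if $M[\one] = 1$. In this case we think of $M$ as a matrix of second moments and write $\bar\xi = M(\one,\xi)$, $\Cov(\xi,\xi') = M(\xi,\xi') - \bar\xi\bar\xi'$, and $\Var\xi = \Cov(\xi,\xi)$. Note that $\bar s_j$ and $\Var s_j$ lie in $[0,1]$.

For a sign vector $\chi \in \{\pm1\}^J$ define a quadratic form in $X,V \in \R$, $\theta_j \in \R^2$, $\theta_j' \in \R^{k-2}$ by
\[
    g_M^\chi \ = \ \sum_{j \in J} \Bigl( M\bigl[V\one - X(v_0-s_j) - \theta_j\cdot\zeta_j\bigr] + M\bigl[\theta_j\cdot\zeta_j - \theta_j'\cdot\zeta_j'\bigr] + M\bigl[\theta_j'\cdot\zeta_j' - \chi_jXr_j\bigr] \Bigr).
\]
Let $\Gamma_M^\chi$ be the sum over all $\alpha$ of copies of $g_M^\chi$ in disjoint sets of variables $(X_\alpha,V_\alpha,\theta_{\alpha j},\theta_{\alpha j}')$. With further variables $W_{\beta il}$ put
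\begin{align*}
    \Lambda_M \ &= \ \sum_\beta\sum_{i<l} M\bigl[W_{\beta il}\one - X_{\beta+\e_l}v_i + X_{\beta+\e_i}v_l\bigr],\\
    q_M^\chi \ &= \ \Gamma_M^\chi + \Lambda_M + \eps\, C_M, \qquad\text{where}\quad C_M = \sum_{\mu \in \cM} M(\one,s_\mu)\,C_\mu(\X).
\end{align*}
Here $\eps$ is a rational number with $0 < \eps \le \min(\frac{c}{4p},\frac\kappa4)$, and $c$ is the absolute constant from Lemma~\ref{lem:dichotomy} below. All these forms depend linearly on $M$.

\begin{dfn}
$S(B) = \bset{M \in \cD}{q_M^\chi \succeq 0 \text{ for all } \chi \in \{\pm1\}^J}$.
\end{dfn}

This is a spectrahedral cone. The format of its matrix map depends only on $k,n,m,p$, and its coefficients are affine functions over $\Q$ of the coefficients of $B$.

The form $g_M^\chi$ plays the role of $f$ in Example~\ref{ex:triangle}. For normalized $M$ let $\lambda(M)$ be the minimum of $g_M^\chi$ over all $\chi$ and all points with $X = 1$. We have to understand how much of this minimum is visible to blocks of order $k$. Let $\cL$ be the cone of sums of positive semidefinite forms, each of which involves only one of the groups of variables
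\[
    (X,V,\theta_j), \qquad (\theta_j,\theta_j'), \qquad (\theta_j',X), \qquad j \in J.
\]
Each group has at most $k$ variables, and $g_M^\chi \in \cL$ for all $M \in \cD$.

\begin{lem}\label{lem:dichotomy}
There is an absolute constant $c > 0$ such that for all normalized $M \in \cD$ and all $\chi$ the following holds.
\begin{enumerate}
\item[(a)] If $\Var v_0 \le \frac14$, then $\lambda(M) \ge c$, and $g_M^\chi - c\,(\Var s_j)X^2 \in \cL$ for every $j \in J$.
\item[(b)] If $\Var v_0 \ge \frac14$, then $g_M^\chi - \min(\lambda(M),c)\,X^2 \in \cL$.
\end{enumerate}
\end{lem}

\begin{proof}
The cone $\cL$ is closed, since the trace of a sum bounds its summands. So we may test membership with functionals $L$ on quadratic forms that are nonnegative on $\cL$. There is nothing to check if $L(X^2) = 0$. Assume $L(X^2) = 1$ and put $\delta^2 = L(g_M^\chi)$. We need lower bounds on $\delta^2$. By taking $c \le \delta_0^2$ we may assume $\delta \le \delta_0$ for a small absolute constant $\delta_0$. All implied constants below are absolute.

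Fix $j \in J$. The functional $L$ defines a positive semidefinite Gram matrix on each of the three groups of variables. Two vector configurations with the same Gram matrix on their common indices can be glued along these vectors, as in~\cite{gjsw}. Gluing twice gives vectors $X,V,\theta_j,\theta_j',X'$ in one Euclidean space such that $(X,V,\theta_j)$, $(\theta_j,\theta_j')$, and $(\theta_j',X')$ have the three given Gram matrices. Here $X'$ is a second unit vector that represents the variable $X$. In the same way we represent $\one$, $d = v_0-s_j$, $\zeta_j$, $\zeta_j'$, $r_j$ in a second Euclidean space, so that inner products agree with $M$ within $(\one,d,\zeta_j)$, within $(\zeta_j,\zeta_j')$, and within $(\zeta_j',r_j)$. In the tensor product of the two spaces put $F = V \otimes \one - X \otimes d$ and
\[
    R_1 = F - \theta_j\otimes\zeta_j, \qquad R_2 = \theta_j\otimes\zeta_j - \theta_j'\otimes\zeta_j', \qquad R_3 = \theta_j'\otimes\zeta_j' - \chi_jX'\otimes r_j,
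\]
where the products of tuples are summed over their entries. The $j$-th summand of $L(g_M^\chi)$ is $|R_1|^2+|R_2|^2+|R_3|^2 \le \delta^2$. Hence
\begin{equation}\label{eqn:rankone}
    F - \chi_jX'\otimes r_j \ = \ R_1+R_2+R_3 \qquad \text{has norm at most } 2\delta.
\end{equation}

Let the superscript $\perp$ denote the component orthogonal to $X$ in the first space and to $\one$ in the second. Write $V = wX + V^\perp$, $\tau = |V^\perp|$, and $u = w - \bar v_0$. The numbers $w,\tau,u$ do not depend on $j$. With $\sigma_j^2 = |d^\perp|^2 = \Var(v_0-s_j)$, the tensor $F$ has the matrix
\[
    \begin{bmatrix} u + \bar s_j & \sigma_j \\ \tau & 0 \end{bmatrix}
\]
in suitable orthonormal vectors. By~\eqref{eqn:rankone} it is within $2\delta$ of a matrix of rank one whose squared norm is $1 + M[s_j] \le 2$. Comparing norms and products of singular values gives
\begin{equation}\label{eqn:moments}
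    (u+\bar s_j)^2 + \tau^2 + \sigma_j^2 \ = \ 1 + M[s_j] + O(\delta), \qquad \tau\sigma_j \ = \ O(\delta).
\end{equation}
For $j = *$ and $j = 0$ we have $\sigma_j^2 = \sigma^2 := \Var v_0$. These two cases of~\eqref{eqn:moments} yield
\[
    u = O(\delta), \qquad \tau^2+\sigma^2 = 1 + O(\delta), \qquad \tau\sigma = O(\delta).
\]

(a) If $\sigma \le \frac12$, then $\tau \ge \frac12$. So $\sigma_j = O(\delta)$ for all $j$, and $\Var s_j \le (\sigma+\sigma_j)^2 = O(\delta^2)$. This is the required bound. If $L$ is the evaluation at a point with $X=1$, then $\tau = 0$. Such an $L$ must therefore have $\delta > \delta_0$, which shows $\lambda(M) \ge \delta_0^2$.

(b) If $\sigma \ge \frac12$, then $\tau = O(\delta)$, and~\eqref{eqn:moments} gives $\sigma_j^2 \ge 1 - O(\delta)$ for all $j$. We show that $\lambda(M) \le \delta^2$ by rounding $L$ to a point. Fix $j$. Projecting the second factor in~\eqref{eqn:rankone} to $\one^\perp$ gives $|r_j^\perp| \ge \sigma_j - 2\delta \ge \frac12$. Write $R_i = X \otimes f_i + R_i'$, where the first factor of $R_i'$ lies in $X^\perp$, and let $\omega^2 = \sum_i |R_i'|^2 \le \delta^2$. The projection to $X^\perp \otimes \one^\perp$ annihilates $F$, so $|X'^\perp|\,|r_j^\perp| \le 2\omega$ by~\eqref{eqn:rankone}. For $\gamma = \langle X,X'\rangle$ this gives
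\[
    1 - |\gamma| \ \le \ 1 - \gamma^2 \ = \ |X'^\perp|^2 \ \le \ 16\,\omega^2.
\]
Now give each of the variables $X,V,\theta_j,\theta_j'$ as value the inner product of its vector with the vector $X$, and let $\chi_j' = \chi_j\operatorname{sign}\gamma$. At this point the $j$-th summand of $g_M^{\chi'}$ equals
\[
    |f_1|^2 + |f_2|^2 + \bigl|f_3 - \chi_j'(1-|\gamma|)r_j\bigr|^2 \ = \ \sum_i|f_i|^2 + O(\delta\omega^2) \ \le \ \sum_i |f_i|^2 + \omega^2 \ = \ \sum_i |R_i|^2.
\]
The values $X = 1$ and $V = w$ are the same for all $j$, and no other variables are shared. Summing over $j$ gives $\lambda(M) \le \delta^2$.
\end{proof}

So either blocks of order $k$ see all of a small minimum, or they see a quantity that controls the variances of the $s_j$. In the second case $C_M$ is close to a single form $\eta B_y + \eta^2|\X|^2$, and this is where a sum of squares for $B$ is used.

\begin{prop}\label{prop:upper}
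We have $k \le \sxdeg S(B) \le k+1$. If $B \in \Sigma_k$ on $\R^{n+1} \times [0,1]^{n+1}$, then $\sxdeg S(B) = k$.
\end{prop}

\begin{proof}
If $M \in \cD$ has $M[\one] = 0$, then $C_M = 0$ and $M \in S(B)$. In particular, the forms whose only nonzero entries lie in one block $(\zeta_j,\zeta_j')$ cut out of $S(B)$ the cone of positive semidefinite $k \times k$ matrices. By~\cite{averkov}, $\sxdeg S(B) \ge k$.

For the upper bounds, fix $\chi$ and view $q = q_M^\chi$, $\Gamma = \Gamma_M^\chi$, and $\Lambda = \Lambda_M$ as kernels, with the variables of the forms on one side and $M \in S(B)$ on the other. By Lemma~\ref{lem:factor}(b) it suffices to show that $q \in \Sigma_{k+1}$, and that $q \in \Sigma_k$ if $B \in \Sigma_k$. We have $\Gamma \in \Sigma_k$ and $\Lambda \in \Sigma_3$, which settles the part $M[\one] = 0$. By scaling we may assume that $M$ is normalized. Then
\[
    \Lambda \ = \ \sum_{\beta,\,i<l}\bigl(W_{\beta il} - X_{\beta+\e_l}\bar v_i + X_{\beta+\e_i}\bar v_l\bigr)^2 + H(\X), \qquad H \ = \ \sum_{\beta,\,i<l}\Var\bigl(X_{\beta+\e_l}v_i - X_{\beta+\e_i}v_l\bigr).
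\]

\emph{Case 1: $\Var v_0 \ge \frac14$.} Let $\xi_i = \Cov(v_i,v_0)/\sqrt{\Var v_0}$ and $x = \xi/|\xi|$. Then $|\xi| \ge \xi_0 \ge \frac12$. The Cauchy--Schwarz inequality on the span of $\one,v_0,v_i,v_l$ gives $\Var(av_i-bv_l) \ge (a\xi_i-b\xi_l)^2$ for all $a,b \in \R$. Thus, for every normalized $M \in \cD$ with $\Var v_0 \ge \frac14$,
\begin{equation}\label{eqn:pin}
    H - Q_x \quad \text{is a sum of binary forms.}
\end{equation}

Let $\lambda = \min(\lambda(M),c)$ and write
\[
    q \ = \ (\Gamma - \lambda|\X|^2) + (\Lambda - H) + Q, \qquad Q \ = \ \lambda|\X|^2 + H + \eps C_M.
\]
The first two terms lie in $\Sigma_k$, the first by Lemma~\ref{lem:dichotomy}(b). If $\lambda = c$, then $Q \in \Sigma_2$ by~\eqref{eqn:dominant}. Otherwise $\lambda = \lambda(M)$. Then $Q$ is the minimum of $q_M^{\chi'}$ over all variables other than $\X$, for a sign vector $\chi'$ that attains $\lambda(M)$. Since $M \in S(B)$, the form $Q$ is positive semidefinite.

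Choose $\alpha = m\e_i$ with $|x_i|$ maximal, and write $Q = (H-Q_x) + Q'$ with $Q' = \lambda|\X|^2 + Q_x + \eps C_M$. By~\eqref{eqn:dominant} and~\eqref{eqn:kappa}, $Q' \ge \frac\kappa2|\X|^2$ on the hyperplane $X_\alpha = 0$. The restriction of $Q'$ to this hyperplane thus ranges in a compact set of positive definite forms. Such a set lies in the cone generated by the squares of finitely many fixed linear forms. Let $\X^*$ minimize $Q$ subject to $X_\alpha = 1$. Then
\[
    Q(\X) \ = \ Q(\X^*)\,X_\alpha^2 + (H-Q_x)(\X - X_\alpha\X^*) + Q'(\X - X_\alpha\X^*).
\]
The three terms lie in $\Sigma_1$, $\Sigma_3$, and $\Sigma_2$, respectively. So $q \in \Sigma_k$ in Case~1, whatever $B$ is.

\emph{Case 2: $\Var v_0 < \frac14$.} Let $\vartheta$ denote the variables of $g = g_M^\chi$, and let $\vartheta^*$ minimize $g$ subject to $X = 1$. Then $g(\vartheta) = g(\vartheta^*)X^2 + g(\vartheta - X\vartheta^*)$, and $g(\vartheta^*) \ge c$ by Lemma~\ref{lem:dichotomy}(a). Every summand of $g(\vartheta - X\vartheta^*)$ involves only $X$ and one group of variables. Hence $\Gamma - c|\X|^2 \in \Sigma_{k+1}$, and $q \in \Sigma_{k+1}$ by~\eqref{eqn:dominant}. This proves $\sxdeg S(B) \le k+1$.

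Now assume $B \in \Sigma_k$, and put $c' = \min(c,\kappa)$. The inequality $\Gamma+\Lambda \ge c'\rho(\X)^2M[\one]$ holds on all of $\cD$. For normalized $M$ it follows from Lemma~\ref{lem:dichotomy}(a) if $\Var v_0 \le \frac14$, and from~\eqref{eqn:pin} and~\eqref{eqn:kappa} otherwise. It is linear in $M$, and $\cD$ has a $k$-lift. By Lemma~\ref{lem:factor}(a),
\begin{equation}\label{eqn:slack1}
    \Gamma + \Lambda - c'\rho^2 \ \in \ \Sigma_k.
\end{equation}
With $\sigma^2 = \max_j \Var s_j$, Lemma~\ref{lem:dichotomy}(a) also gives
\begin{equation}\label{eqn:slack2}
    \Gamma + \Lambda - c\,\sigma^2|\X|^2 \ \in \ \Sigma_k.
\end{equation}
Let $(y,\eta) \in [0,1]^{n+2}$ be the point with coordinates $\bar s_{\e_i}$. Since $|\bar s_{\mu+\e_i} - \bar s_\mu\bar s_{\e_i}| = |\Cov(s_\mu,s_{\e_i})| \le \sigma^2$, induction yields $|\bar s_\mu - (y,\eta)^\mu| \le p\,\sigma^2$ for all $\mu \in \cM$. After subtracting the average of~\eqref{eqn:slack1} and~\eqref{eqn:slack2} from $q$, we are left with
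\[
    \Bigl(\tfrac c2\sigma^2|\X|^2 + \eps\sum_\mu\bigl(\bar s_\mu - (y,\eta)^\mu\bigr)C_\mu\Bigr) + \bigl(\tfrac{c'}2 - \eps\bigr)\rho^2 + \eps\bigl(\rho^2 + \eta B_y(\X) + \eta^2|\X|^2\bigr).
\]
The first term lies in $\Sigma_2$ by~\eqref{eqn:dominant}, and the second lies in $\Sigma_1$.

For the third, let $\hat\X = \pm\nu(x)$ be a point at distance $\rho$ from $\X$, where $x = x(\X)$. Then $|\hat\X| \le |\X|$, and $\eta B_y(\hat\X) = \eta B(x,y)$ lies in $\Sigma_k$ by assumption. The remainder $\rho^2 + \eta(B_y(\X) - B_y(\hat\X)) + \eta^2|\X|^2$ is a convex combination, with weights depending only on $y$, of the kernels
\[
    \rho^2 \ \pm\ \eta\,(X_\alpha X_{\alpha'} - \hat X_\alpha\hat X_{\alpha'}) + \eta^2|\X|^2.
\]
As $|X_\alpha X_{\alpha'} - \hat X_\alpha\hat X_{\alpha'}| \le 2\rho|\X|$, each of them is a positive semidefinite form in $(1,\eta)$ and lies in $\Sigma_2$. Hence $q \in \Sigma_k$.
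\end{proof}

For the converse we show that blocks of order $k$ see nothing of $\lambda(M)$ when $M$ has rank one.

\begin{prop}\label{prop:lower}
If $S(B)$ has a $k$-lift, then $B \in \Sigma_\infty$ on $\R_{>0}^{n+1} \times [0,1]^{n+1}$.
\end{prop}

\begin{proof}
Let $\hat y = (y,\eta) \in [0,1]^{n+2}$. Define a linear form on $E$ by giving the basis vectors the values
\[
    \one = 1, \qquad s_\mu = \hat y^\mu, \qquad r_j = \sqrt{1+s_j^2},
\]
and arbitrary real values for $v,\zeta_j,\zeta_j'$. Its square $M$ lies in $\cD$ and has $\Var v_0 = 0$. So $\lambda(M) \ge c$, and $M \in S(B)$ by~\eqref{eqn:dominant}. On the other side, for $x \in \R_{>0}^{n+1}$, $w \in \R^{n+1}$, and arbitrary $\theta_j,\theta_j'$, substitute
\[
    (X_\alpha,V_\alpha,\theta_{\alpha j},\theta_{\alpha j}') = x^\alpha\,(1,w_0,\theta_j,\theta_j'), \qquad W_{\beta il} = x^\beta(x_lw_i - x_iw_l).
\]
Put $u = w-v$, $a_j = \theta_j\cdot\zeta_j$, and $b_j = \theta_j'\cdot\zeta_j'$. For $\chi = (1,\dots,1)$ the form $q_M^\chi$ becomes
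\begin{multline*}
    q \ = \ |\nu(x)|^2\sum_{j \in J}\bigl((u_0+s_j-a_j)^2 + (a_j-b_j)^2 + (b_j-r_j)^2\bigr)\\
    + \sum_{\beta,\,i<l}x^{2\beta}(x_lu_i-x_iu_l)^2 + \eps\bigl(\eta B(x,y) + \eta^2|\nu(x)|^2\bigr).
\end{multline*}
By Lemma~\ref{lem:factor}(a) this kernel lies in $\Sigma_k$.

Every kernel of rank $2$ can be substituted for $\theta_j\cdot\zeta_j$, and every kernel of rank $k-2$ for $\theta_j'\cdot\zeta_j'$. We take the kernels of the elements from Lemma~\ref{lem:shape}, all in separate variables. Then $q$ has the form $F(x,\hat y,g/g')$ for a group $G$ whose additive coordinates include $u$. Lemmas~\ref{lem:invariant} and~\ref{lem:shape} show that $q$ is a finite sum of squares of kernels
\[
    h \ = \ h_0(u) + \sum_{j \in J}(\gamma_ja_j + \gamma_j'b_j)
\]
of rank at most $k$, with $h_0$ affine. The coefficients of $h_0$ and the $\gamma_j,\gamma_j'$ depend on $(x,\hat y)$. They are fixed linear combinations of values of $h$ at finitely many points of $G$, so they are kernels of finite rank.

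Fix one such $h$, and let $Y_j$ be the set of $\hat y$ such that $\gamma_j\gamma_j' \neq 0$ at $(x,\hat y)$ for some $x$. Let $\hat y \in Y_j$. The translates of all the elements $h(x,\hat y,\cdot) \in \cP$, as $x$ varies, span a space of dimension at most $k$. It contains the translates of $a_j$ and of $b_j$, which already span a space of dimension $2 + (k-2)$. Therefore
\begin{equation}\label{eqn:full}
    h \ = \ \gamma_ja_j + \gamma_j'b_j \qquad \text{for all $x$ and all } \hat y \in Y_j.
\end{equation}
In particular, the sets $Y_j$ are disjoint.

The functions $u_i,a_j,b_j$ on $G$ are algebraically independent. For given $(x,\hat y)$, let $L_\pm$ be the evaluation of polynomials in them at
\[
    u = \pm x/x_0, \qquad a_j = \pm1 + s_j, \qquad b_j = r_j.
\]
On polynomials $f$ of degree at most two define
\[
    L(f) \ = \ \tfrac12\bigl(L_+(f) + L_-(f)\bigr) + \sum_{j \in J} r_j(r_j-s_j)\cdot\bigl(\text{coefficient of } a_jb_j \text{ in } f\bigr).
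\]
Then $L(a_j^2) = L(a_jb_j) = L(b_j^2) = r_j^2$, so $L$ vanishes on $(a_j-b_j)^2$. The other squares in the formula for $q$ contain no term $a_jb_j$ and vanish at both points. Hence
\[
    \eps\bigl(\eta B(x,y) + \eta^2|\nu(x)|^2\bigr) \ = \ L(q) \ = \ \sum_h L(h^2).
\]
By~\eqref{eqn:full} and the definition of $Y_j$,
\[
    L(h^2) \ = \
    \begin{cases}
        r_j^2(\gamma_j+\gamma_j')^2 & \text{if } \hat y \in Y_j,\\
        \frac12L_+(h)^2 + \frac12L_-(h)^2 & \text{if $\hat y$ lies in no } Y_j.
    \end{cases}
\]
The case distinction depends only on $\hat y$, and $r_j(\gamma_j+\gamma_j')$ and $L_\pm(h)$ are kernels of finite rank. So $\eta B + \eta^2|\nu(x)|^2 \in \Sigma_\infty$. Divide by $\eta$ and let $\eta \to 0$. By~\eqref{eqn:limit}, $B \in \Sigma_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B_t$ from Corollary~\ref{cor:biform}. Scale it by a positive rational number so that the absolute values of its coefficients sum to at most one for all $t \in [0,1]$, and let $S_t = S(B_t)$. Its matrix map has coefficients in $\Q[t]$. If $t = 2^{-n}$ with $n \in \cR$, then $B_t \in \Sigma_4 \subseteq \Sigma_k$, and $\sxdeg(S_t) = k$ by Proposition~\ref{prop:upper}. Otherwise $S_t$ has no $k$-lift by Proposition~\ref{prop:lower}, and Proposition~\ref{prop:upper} gives $\sxdeg(S_t) = k+1$.
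\end{proof}

\subsection*{A word about small blocks}
The existence of a $k$-lift of a spectrahedron is decidable for $k=1$ and undecidable for $k \ge 4$. Our proof does not cover $k = 2$ and $k=3$. Order four enters in the blocks of $\cD$, in the squares of Proposition~\ref{prop:linear}, and in the products of two binomials in Lemma~\ref{lem:atoms}. In particular, it remains open whether an algorithm can recognize the spectrahedra that are second-order cone representable.

\end{document}
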